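# The Price of a Short Skyline in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $\varepsilon$-skyline of $n$ ordered stochastic arms is a list that supplies an $\varepsilon$-best arm for every prefix. Cheu, Sundaram, and Ullman showed how to find one of size $O(1/\varepsilon)$, with probability $1-\delta$, from $O(\frac{n}{\varepsilon^2}\log\frac1{\varepsilon\delta})$ samples. A skyline of size at most $\lceil 1/\varepsilon\rceil$ always exists, and we determine what it costs to approach this size. For $n\ge 1/\varepsilon^2$ and $0<r\le 1/\varepsilon$, finding an $\varepsilon$-skyline with at most $k=1/\varepsilon+r$ arms has sample complexity
$$
\Theta\left(\frac{n}{\varepsilon^3}\Big(\frac1r+\frac1{r^2}\Big)\log\frac1{\varepsilon\delta}\right).
$$
We also give tight bounds for all $n\ge k+\lceil r\rceil$, where only the logarithm changes. In particular, size $\lceil1/\varepsilon\rceil+1$ forces a cubic dependence on $1/\varepsilon$. Non-adaptive algorithms need $\Omega(n/(r^2\varepsilon^4))$ samples, so the size constraint turns the logarithmic benefit of adaptive sampling into a polynomial one. Our method also repairs the original lower bound proof for skylines of unrestricted size.

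## 1 Introduction

Suppose that $n$ options are sorted by price, and that the quality of each can be measured only through noisy trials. We wish to publish a menu, so that a customer who takes the most expensive listed option she can afford does nearly as well as with any option she can afford. Cheu, Sundaram, and Ullman [CSU17] formalized this task as *$\varepsilon$-skyline identification* in multi-armed bandits. Their main theorem bounds both the number of trials and the length of the menu. For qualities in $[0,1]$, their analysis gives a length of about $12/(7\varepsilon)$, whereas someone who knew the qualities would never need more than $\lceil1/\varepsilon\rceil$ entries.

We ask how far the length guarantee can be improved, and we find the trade-off between length and samples up to constant factors. Any fixed constant greater than $1$ can replace $12/7$ without changing the order of the sample complexity. Length $(1+o(1))/\varepsilon$ cannot be reached at that order, and removing the last few entries costs a polynomial factor.

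### 1.1 Model and Results

There are $n$ arms, numbered $1,\dots,n$. Sampling arm $i$ returns an independent reward in $[0,1]$ with unknown mean $\mu[i]$. For a set $S\subseteq[n]$ containing $1$, write $S(t)=\max\{s\in S:s\le t\}$, and say that $S(t)$ *serves* $t$.

**Definition 1** ($\varepsilon$-skyline). A set $S\subseteq[n]$ is an *$\varepsilon$-skyline* if $1\in S$ and $\mu[S(t)]\ge\mu[i]-\varepsilon$ for all $i\le t\le n$.

The cases $i>S(t)$ and $i\le S(t)$ are the two conditions in the definition of [CSU17]. An *$(\varepsilon,\delta,k)$-algorithm* is one that, on every instance, returns an $\varepsilon$-skyline of size at most $k$ with probability at least $1-\delta$.

If the means are known, we can start from arm $1$ and repeatedly add the first arm that beats the last added arm by more than $\varepsilon$. This gives a skyline of size at most $\lceil1/\varepsilon\rceil$. No smaller bound is possible, since for $k<1/\varepsilon$ the means $0,\frac1k,\frac2k,\dots,1$ require $k+1$ arms. We therefore consider integers $k$ with $1/\varepsilon<k\le2/\varepsilon$, and throughout we write
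$$
r=k-\frac1\varepsilon,\qquad R=\lceil r\rceil,\qquad N=\frac{nR}{k},\qquad D=\min\{k,N\}.
$$

To cover $[0,1]$ in $k$ steps of height at most $\varepsilon$, we can waste only about $r\varepsilon^2$ per step. The obvious approach is to work at that accuracy everywhere, either by sampling uniformly or by running the algorithm of [CSU17] and thinning its output. Up to logarithms, this takes $n/(r^2\varepsilon^4)$ samples. Our first result shows that only about $N$ arms need such accuracy.

**Theorem 2.** For $\varepsilon,\delta\in(0,\frac12)$, $1/\varepsilon<k\le2/\varepsilon$, and $n\ge k$, there is an $(\varepsilon,\delta,k)$-algorithm that always draws
$$
O\left(\frac{n}{\varepsilon^3}\Big(\frac1r+\frac1{r^2}\Big)\log\frac D\delta\right)
$$
samples.

Our main result is that every factor in this bound is necessary.

**Theorem 3.** Let $\varepsilon\le\frac1{100}$, $\delta\le e^{-15}$, $1/\varepsilon<k\le2/\varepsilon$, and $n\ge k+R$. For every $(\varepsilon,\delta,k)$-algorithm there is an instance with Bernoulli rewards on which its expected number of samples is
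$$
\Omega\left(\frac{n}{\varepsilon^3}\Big(\frac1r+\frac1{r^2}\Big)\log\frac D\delta\right).
$$

At $r=\Theta(1/\varepsilon)$ these theorems recover the bound of [CSU17], and larger menus do not reduce the cost further (Proposition 14). At the other end, let $k=1/\varepsilon$ be an integer with $100<k<n$. A skyline of size at most $k$ always exists, but no uniform bound on the expected number of samples suffices to find one. This follows by applying Theorem 3 with $\varepsilon'\downarrow\varepsilon$.

Without a size constraint, uniform sampling is optimal up to a logarithmic factor. With the constraint, no schedule fixed in advance comes close. Call an algorithm *non-adaptive with budget $T$* if it distributes at most $T$ samples among the arms, possibly at random, before it sees any reward.

**Theorem 4.** Let $\varepsilon,\delta,k$ be as in Theorem 3, and let $n\ge1/\varepsilon^2$. Every non-adaptive $(\varepsilon,\delta,k)$-algorithm has budget $\Omega(n/(r^2\varepsilon^4))$.

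Uniform sampling matches this up to a factor $O(\log\frac n\delta)$. For $n\ge1/\varepsilon^2$ we have $D=\Theta(1/\varepsilon)$, and the results read as follows.

| Size $k$ | Adaptive, up to constants | Non-adaptive, up to a logarithm |
|---|---|---|
| $(1+\rho)/\varepsilon$, with $\varepsilon\le\rho\le1$ | $\frac{n}{\rho\varepsilon^2}\log\frac1{\varepsilon\delta}$ | $\frac{n}{\rho^2\varepsilon^2}$ |
| $\lceil1/\varepsilon\rceil+1$ | $\frac{n}{\varepsilon^3}\log\frac1{\varepsilon\delta}$ | $\frac{n}{\varepsilon^4}$ |
| $1/\varepsilon+r$, with $0<r\le1$ | $\frac{n}{r^2\varepsilon^3}\log\frac1{\varepsilon\delta}$ | $\frac{n}{r^2\varepsilon^4}$ |

One can also fix $k$ and ask for error $\frac1k+x$, where $0<x\le\frac1k$. For $n\ge k^2$ the cost is $\Theta\big(n(\frac kx+\frac1{kx^2})\log\frac k\delta\big)$. So the excess error decays like $1/T$ in the number of samples $T$ until it reaches $1/k^2$, and like $1/\sqrt T$ afterwards.

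### 1.2 Related Work

The closest work is [CSU17], which builds on the upper and lower bounds for finding one $\varepsilon$-best arm [EMM06, MT04]. For size $\lceil1/\varepsilon\rceil+1$, its results leave a gap between $n/\varepsilon^2$ and $n/\varepsilon^4$, ignoring logarithms. Barman, Krishnamurthy, and Rahul [BKR21] extend skyline identification to interval queries and vector rewards.

For vector rewards, Auer et al. [ACOD16] study identification of the Pareto front, and Kone, Kaufmann, and Richert [KKR23] study relaxations that allow smaller outputs. Xue et al. [XLJ+26] give gap-dependent bounds for identifying the best set of a prescribed number of representative arms. To our knowledge, none of these works bounds the worst-case cost of approaching the minimum output size.

Small approximate Pareto sets have been studied without sampling noise [PY00, VY05, DY09]. There the resource is computation, and the benchmark is the smallest set for the given instance. Placing a grid on the objective values is standard in that literature.

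Several of our tools are adapted from elsewhere. Shifting a grid away from the data goes back at least to Hochbaum and Maass [HM85], and random shifts are used with statistical estimates in [ILPS22]. Lemma 5 is a variant of median elimination [EMM06]. Lower bounds that follow the posterior odds of rare planted items appear in noisy query complexity [FRPU94, GLX25]. The observation that independent priors stay independent under adaptive sampling is also used in [CSU17].

## 2 An Algorithm for Short Skylines

### 2.1 Overview of the Algorithm

We place $k-1$ thresholds in $[0,1]$, spaced $\varepsilon-\tau$ apart, where $\tau\approx r\varepsilon^2$. It suffices to find the first arm that reaches each threshold, with tolerance $\tau$. An arm is expensive to classify only if its mean is close to a threshold. We are free to shift all thresholds by a common offset of up to $w\approx\varepsilon\min\{r,1\}$, so some offset leaves only a fraction $O(\tau/w)$ of the arms within $\tau$ of a threshold.

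We find a suitable offset by bisection. At each level we estimate the active arms and cut the interval of candidate offsets in two, discarding a gap in the middle. Because of the gap, an arm can be ambiguous for only one of the halves. Keeping the better half deactivates at least half of the arms. Relative to the interval, the gaps are narrowest in the early levels, where accuracy is cheap. This keeps their total effect to a constant factor.

When $N>k$ we cannot afford a union bound over all estimates. We then tolerate a few wrong estimates, and finish by checking a short list of candidates for each threshold.

### 2.2 Useful Algorithmic Subroutines

We write $\mathsf{EstMean}(i,\eta,\beta)$ for the average of $O(\eta^{-2}\log\frac1\beta)$ fresh samples of arm $i$. The call *fails* if its error exceeds $\eta$. By Hoeffding's inequality this has probability at most $\beta$.

**Lemma 5** ($\mathsf{FindEarly}$). Let $L$ be a set of arms, $y\in\mathbb R$, and $\alpha,\beta\in(0,\frac12]$. There is a procedure $\mathsf{FindEarly}(L,y,\alpha,\beta)$ that draws $O(|L|\alpha^{-2}\log\frac1\beta)$ samples and returns an arm of $L$ or $\bot$. With probability at least $1-\beta$:

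1. any returned arm has mean at least $y-\alpha$;
2. if $t\in L$ has $\mu[t]\ge y$, then some arm $s\le t$ is returned.

*Proof.* Put $L_0=L$, $y_0=y$, $\alpha_i=\frac{\alpha}{10}(0.8)^{i-1}$, and $y_i=y_{i-1}-2\alpha_i$, so that $y_i\ge y-\alpha$. In round $i$, estimate each arm of $L_{i-1}$ with accuracy $\alpha_i$ and failure probability $\beta2^{-i}/3$. An arm *passes* if its estimate is at least $y_{i-1}-\alpha_i$. Let $L_i$ consist of the first $\lceil|L_{i-1}|/2\rceil$ passing arms, or all of them if there are fewer. Return $\bot$ if the list is ever empty. If a round begins with a single arm and that arm passes, return it.

Let $t_i$ be the first arm of $L_{i-1}$ with mean at least $y_{i-1}$, if there is one. Call round $i$ *good* if fewer than half of its estimates fail and the estimate of $t_i$ does not fail. By Markov's inequality and a union bound, all rounds are good with probability at least $1-\beta$.

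In a good round $t_i$ passes. Either it is kept, or at least $|L_{i-1}|/2$ earlier arms are kept, and one of those has an accurate estimate. In both cases $L_i$ contains an arm $s\le t_i$ with mean at least $y_i$. Induction gives property 2. In a good round with a single arm, the estimate is accurate, which gives property 1.

Round $i$, if it occurs, involves $O(|L|2^{-i})$ arms. It therefore costs $O(|L|\alpha^{-2}(1.28)^{-i}(i+\log\frac1\beta))$ samples, and these costs sum to the stated bound. ∎

### 2.3 The Algorithm

Set
$$
\tau=\frac{r\varepsilon}{2k},\qquad w=\frac{r\varepsilon}{2R},\qquad m=\Big\lceil\log_2\frac kR\Big\rceil,\qquad M=\Big\lceil\frac Nk\Big\rceil .
$$
Since $r\le k/2$ and $R\le k-1$, we have $\tau\le\varepsilon/4$ and $m\ge1$. Also $w\le\varepsilon/2$ and $w/\tau=k/R\le2^m\le2k/R$. For levels $\ell=1,\dots,m$, set
$$
\eta_\ell=\frac w{10}\,2^{-\ell}(0.8)^{m-\ell},\qquad \beta_\ell=\frac{\delta}{12D^2}\,4^{\ell-m}.
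$$
For an offset $u\in[0,w]$, define $\theta_j(u)=j(\varepsilon-\tau)-u$. An interval $I$ *touches* a set of offsets $J$ if $\theta_j(u)\in I$ for some $j\in[k-1]$ and $u\in J$.

> **Algorithm 1**
>
> 1. Let $J_0=[0,w]$ and $A_0=[n]$.
> 2. For $\ell=1,\dots,m$:
>    - For each $i\in A_{\ell-1}$, let $\hat\mu=\mathsf{EstMean}(i,\eta_\ell,\beta_\ell)$, and overwrite $I[i]$ with $[\hat\mu-\eta_\ell,\hat\mu+\eta_\ell]$.
>    - Delete the central open interval of length $3\eta_\ell$ from $J_{\ell-1}$, leaving two closed halves.
>    - Let $J_\ell$ be a half touched by the fewest intervals $I[i]$ with $i\in A_{\ell-1}$.
>    - Let $A_\ell=\{i\in A_{\ell-1}: I[i]\text{ touches }J_\ell\}$.
> 3. Let $u$ be the left endpoint of $J_m$, and write $\theta_j=\theta_j(u)$.
> 4. For $j=1,\dots,k-1$:
>    - Let $L_j$ consist of the first $M$ arms $i\in[n]$ with $\max I[i]\ge\theta_j$, or all of them if there are fewer.
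>    - If $M=1$, let $s_j$ be the element of $L_j$, or $\bot$ if $L_j$ is empty.
>    - If $M>1$, let $s_j=\mathsf{FindEarly}(L_j,\theta_j-\frac\tau2,\frac\tau2,\frac{\delta}{3k})$.
> 5. Return $S=\{1\}\cup\{s_j:s_j\ne\bot\}$.

### 2.4 Analysis

The output always has size at most $k$. We first record what else holds regardless of the samples.

**Claim 6.** The halves in step 2 are well defined, and $|A_\ell|\le n2^{-\ell}$. After step 3, any interval $I[i]$ that contains one of $\theta_1,\dots,\theta_{k-1}$ has length at most $\tau/5$.

*Proof.* The recurrence $|J_\ell|=(|J_{\ell-1}|-3\eta_\ell)/2$ gives
$$
2^\ell|J_\ell|=w-\tfrac32\sum_{i\le\ell}2^i\eta_i\ge w/4>0 .
$$
Let $u'$ and $u''$ lie in different halves at level $\ell$. Then $|\theta_j(u')-\theta_{j'}(u'')|$ is at least $3\eta_\ell$ if $j=j'$, and at least $\varepsilon-\tau-w\ge\varepsilon/4$ otherwise. Both bounds exceed $2\eta_\ell$. So no interval computed at this level touches both halves, and $|A_\ell|\le|A_{\ell-1}|/2$.

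Suppose the final $I[i]$ was computed at level $\ell$ and contains some $\theta_j$. Since $u\in J_\ell$, we have $i\in A_\ell$. As $i$ was not estimated again, $\ell=m$. The length of $I[i]$ is then $2\eta_m=w2^{-m}/5\le\tau/5$. ∎

The final offset is determined by $m$ binary choices, so it lies in a fixed set $U$ of size at most $2^m\le2k$. Call an arm a *key arm* if it is the first arm with mean at least $\theta_j(u')$, for some $j\in[k-1]$ and $u'\in U$. There are at most $2k^2$ key arms, and they do not depend on the samples. Let $E$ be the event that

- (i) fewer than $M$ of the estimates in step 2 fail;
- (ii) no estimate of a key arm in step 2 fails;
- (iii) every call to $\mathsf{FindEarly}$ has both properties in Lemma 5.

**Claim 7.** $\Pr[E]\ge1-\delta$.

*Proof.* The expected number of failures in step 2 is at most
$$
\sum_{\ell=1}^m n2^{1-\ell}\beta_\ell\le4n2^{-m}\beta_m\le4N\beta_m .
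$$
Since $N/M\le D$ and $D\ge1$, Markov's inequality shows that (i) is violated with probability at most $4D\beta_m\le\delta/3$. If $M=1$, then (i) implies (ii), and (iii) is vacuous. If $M>1$, then $D=k$. In that case (ii) is violated with probability at most $2k^2\sum_\ell\beta_\ell\le\delta/3$, and (iii) with probability at most $\delta/3$. ∎

Theorem 2 now follows from the next two claims.

**Claim 8.** On the event $E$, the output is an $\varepsilon$-skyline.

**Claim 9.** Algorithm 1 always draws $O(N\tau^{-2}\log\frac D\delta)$ samples.

Indeed, $N/\tau^2=4nRk/(r\varepsilon)^2\le8n(r+1)/(r^2\varepsilon^3)$.

#### 2.4.1 Correctness of Algorithm 1 (Claim 8)

**Lemma 10.** Let $u\in[0,w]$ and $\theta_j=\theta_j(u)$. Suppose that for each $j\in[k-1]$:

- (a) if $s_j\neq\bot$, then $\mu[s_j]\ge\theta_j-\tau$;
- (b) if $\mu[t]\ge\theta_j$, then $s_j\ne\bot$ and $s_j\le t$.

Then $S=\{1\}\cup\{s_j:s_j\neq\bot\}$ is an $\varepsilon$-skyline.

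*Proof.* Fix $t$. Let $j$ be the largest index with $s_j\ne\bot$ and $s_j\le t$, or $j=0$ if there is none. Every arm $i\le t$ has $\mu[i]\le\theta_{j+1}$. For $j<k-1$ this follows from (b). For $j=k-1$ it holds because
$$
\theta_k\ge k\varepsilon-k\tau-w\ge(1+r\varepsilon)-\tfrac{r\varepsilon}2-\tfrac{r\varepsilon}2=1 .
$$
It remains to show that $\mu[S(t)]\ge\theta_j-\tau=\theta_{j+1}-\varepsilon$. For $j=0$ this is clear, since $\theta_0\le0$. For $j\ge1$ and $1\le j'<j$, property (a) gives $\mu[s_j]\ge\theta_{j'}$, so $s_{j'}\le s_j$ by (b). Hence $S(t)=s_j$, and (a) applies. ∎

*Proof of Claim 8.* Call arm $i$ *accurate* if $\mu[i]\in I[i]$ after step 2. An accurate arm in $L_j$ has mean at least $\theta_j-\tau/5$. Indeed, its interval either lies above $\theta_j$ or contains $\theta_j$, and in the second case Claim 6 bounds its length.

Suppose some arm has mean at least $\theta_j$, and let $t$ be the first one. It is a key arm, so it is accurate and $\max I[t]\ge\theta_j$. Either $t\in L_j$, or $L_j$ consists of $M$ earlier arms, one of which is accurate by (i). So $L_j$ contains an arm $s\le t$ with mean at least $\theta_j-\tau/5$.

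If $M>1$, properties (a) and (b) now follow from Lemma 5. If $M=1$, every arm is accurate and they follow directly. Lemma 10 completes the proof. ∎

Lemma 10 also gives the non-adaptive upper bound. Estimate every mean to within $\tau/2$, using $O(n\tau^{-2}\log\frac n\delta)$ samples. Then let $s_j$ be the first arm whose estimate is at least $\theta_j(0)-\tau/2$.

#### 2.4.2 Efficiency of Algorithm 1 (Claim 9)

*Proof of Claim 9.* By Claim 6, level $\ell$ costs
$$
O\Big(\frac{n2^{-\ell}}{\eta_\ell^2}\log\frac1{\beta_\ell}\Big)
=O\Big(\frac{n2^m}{w^2}\,(1.28)^{-(m-\ell)}\Big(m-\ell+\log\frac D\delta\Big)\Big).
$$
We have $n2^m/w^2\le2N/\tau^2$, so the sum over all levels is $O(N\tau^{-2}\log\frac D\delta)$. Step 4 draws samples only if $N>k$. In that case $D=k$, and the lists have total length at most $kM\le2N$. Lemma 5 gives the same bound for this step. ∎

## 3 Sample Complexity Lower Bounds for Short Skylines

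When an arm $s$ serves arms that are almost $\varepsilon$ better, the output takes a risk. It is wrong if $s$ is slightly worse than believed and one of the others is slightly better. We first bound the cost of taking many such risks safely. We then build instances on which every short skyline must take many of them. Throughout this section $\varepsilon\le\frac1{100}$ and $\delta\le e^{-15}$.

### 3.1 The Cost of Many Close Comparisons

A *$\Delta$-family* is given by base means $\nu[1],\dots,\nu[n]$ and a set $H\subseteq[n]$, with $\frac14\le\nu[i]<\nu[i]+\Delta\le\frac34$ for $i\in H$. Its instances are obtained by *raising* the means of any subset of $H$ by $\Delta$. All rewards are Bernoulli. We may assume that the algorithm has finite expected cost on each instance, since otherwise there is nothing to prove.

Raise each arm of $H$ independently with probability $q$. The algorithm's *view* consists of its random bits and all the samples it has seen when it stops. For $i\in H$, let $T_i$ be the number of samples of arm $i$, and let $\Lambda_i$ be their likelihood ratio for "raised" against "not raised". The likelihood of a view factors over the arms. So, given the view, the arms are raised independently, with probabilities $\pi_i$ satisfying
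$$
\frac{\pi_i}{1-\pi_i}=\frac q{1-q}\,\Lambda_i. \tag{1}
$$
We measure what has been learned about arm $i$ by
$$
\Phi_i=(1-\pi_i)(\Lambda_i-1-\ln\Lambda_i)\ge0 .
$$
This quantity is large when the evidence is strong in either direction.

**Lemma 11.** $\mathbb E[\Phi_i]\le6\Delta^2\,\mathbb E[T_i]$.

*Proof.* Let $\mathbb E_0$ denote expectation given that $i$ is not raised. Since $\Lambda_i$ is determined by the view,
$$
\mathbb E[\Phi_i]=(1-q)\,\mathbb E_0[\Lambda_i-1-\ln\Lambda_i].
$$
Under $\mathbb E_0$ the running likelihood ratio is a nonnegative martingale, so $\mathbb E_0[\Lambda_i]\le1$. By Wald's identity, used as in [KCG16],
$$
\mathbb E_0[-\ln\Lambda_i]=\mathrm{kl}(\nu[i],\nu[i]+\Delta)\,\mathbb E_0[T_i].
$$
The Bernoulli divergence satisfies $\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}$, which here is at most $6\Delta^2$. Finally, $(1-q)\mathbb E_0[T_i]\le\mathbb E[T_i]$. ∎

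Call an output *correct* for an instance if it is an $\varepsilon$-skyline of size at most $k$. Call it *plausible* if it is correct for at least one instance of the family.

**Definition 12.** A *risk* of an output $S$ consists of a *leader* $s\in H$ and a set of *followers* in $H\setminus\{s\}$, such that $S$ is incorrect whenever $s$ is not raised and some follower is raised. A family is *$(g,b)$-risky* if every plausible output has $g$ risks, with $b$ followers each, no two of which share an arm.

The algorithm may choose which risks to take after seeing its samples. The next lemma shows that it must nevertheless pay for all their followers, and for a union bound over the risks.

**Lemma 13.** Let $g,b\ge1$. If an algorithm is correct with probability at least $1-\delta$ on every instance of a $(g,b)$-risky $\Delta$-family, then on some instance its expected number of samples is at least
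$$
\frac{gb}{192\,\Delta^2}\ln\frac g\delta .
$$

*Proof.* Let $\lambda=\ln(g/\delta)\ge15$ and $q=1/(b\lambda)$. By Markov's inequality, with probability at least $\frac12$ the conditional error probability given the view is at most $2\delta$. We show that every such view has $\sum_i\Phi_i\ge gb\lambda/16$. Lemma 11 then gives $6\Delta^2\,\mathbb E[\sum_iT_i]\ge gb\lambda/32$, as required.

Fix such a view. Its output is plausible, so we may fix $g$ disjoint risks.

**Case 1: at least $g/2$ leaders have $\pi_s\ge\frac12$.** For each of them, (1) gives $\Lambda_s\ge(1-q)/q\ge14$, and hence $\Lambda_s-1-\ln\Lambda_s\ge\Lambda_s/2$. Using (1) again,
$$
\Phi_s\ge\frac{(1-\pi_s)\Lambda_s}2=\frac{\pi_s(1-q)}{2q}\ge\frac{b\lambda}8 .
$$
Summing over these leaders gives the claim.

**Case 2: at least $g/2$ leaders have $\pi_s<\frac12$.** Let $F$ be the set of their followers, so $|F|\ge gb/2$. Condition further on which arms of $F$ are raised. If one is raised, then by independence its leader is not raised with probability at least $\frac12$, and the output is then incorrect. Therefore
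$$
2\delta\ge\frac12\Big(1-\exp\Big(-\sum_{i\in F}\pi_i\Big)\Big),
$$
which implies $\sum_{i\in F}\pi_i\le5\delta$. So at least $gb/4$ arms of $F$ have $\pi_i\le20\delta/(gb)\le\frac12$. For these arms, (1) gives $\Lambda_i\le2\pi_i/q\le40\lambda e^{-\lambda}$. Since $\lambda\ge15$,
$$
\Phi_i\ge\tfrac12\big(\lambda-1-\ln(40\lambda)\big)\ge\lambda/4 .
$$
Summing over these arms gives the claim. ∎

### 3.2 Skylines of Unrestricted Size

As a first application we prove the lower bound stated in [CSU17].

**Proposition 14.** For $n\ge1/\varepsilon$ and any size bound $k$, every $(\varepsilon,\delta,k)$-algorithm draws $\Omega(\frac n{\varepsilon^2}\log\frac1{\varepsilon\delta})$ samples in expectation on some instance.

*Proof.* Let $g=\lfloor1/(16\varepsilon)\rfloor$, $b=\lfloor n/g\rfloor-1$, and $\Delta=2\varepsilon$. The set $H$ consists of $g$ consecutive blocks of $b+1$ arms. Block $j\in\{0,\dots,g-1\}$ has base mean $\frac14+4\varepsilon j$. The remaining arms come last and have mean $0$.

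In a plausible output, the last arm of a block is served by an arm $s$ of the same block, because all arms of earlier blocks are worse by at least $2\varepsilon$. By Definition 1, $s$ and the other $b$ arms of its block form a risk. The family is thus $(g,b)$-risky, with $gb\ge n/2$, and Lemma 13 applies. ∎

**Remark.** We include this proof because the argument in Section 3 of the arXiv version of [CSU17] has a gap. It considers $n'$ arms, one of mean $p+2\varepsilon$ and the rest of a fixed, known mean $p$. It asserts that locating the good arm takes $\Omega(n'\varepsilon^{-2}\log\frac1\delta)$ samples in expectation.

In fact $O(\varepsilon^{-2}(n'+\log\frac1\delta))$ samples suffice, by a known effect (see [MT04, CK14]). In attempt $i$, obtain a candidate by median elimination with failure probability $\frac14$. Estimate its mean with accuracy $\varepsilon/2$ and failure probability $\delta2^{-i}$, and accept it if the estimate exceeds $p+\varepsilon$. Each attempt accepts with probability at least $\frac12$, and the total error probability is at most $\delta$.

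The hard distribution of [CSU17] consists of $O(1/\varepsilon)$ such problems. It can therefore be solved with $O(n\varepsilon^{-2}+\varepsilon^{-3}\log\frac1{\varepsilon\delta})$ expected samples, which is below the claimed bound when $\varepsilon n$ and $\log\frac1{\varepsilon\delta}$ are large. Proposition 14 shows that their theorem is nonetheless true.

### 3.3 A Ramp That Forces Close Comparisons

Assume $R\le k/36$, and let $b\ge1$ and $1\le C\le k/(36R)$ be integers. Set
$$
a=\lfloor k/3\rfloor,\qquad h=k-2a,\qquad \gamma=\frac{12r\varepsilon}k,\qquad \Delta=2\gamma,\qquad \varepsilon'=\varepsilon+\frac{r\varepsilon}k,\qquad X=(h+R)C .
$$
Note that $h\ge k/3$ and $h+R\le k/2$. The family has three parts, in this order.

1. **Lower stairs.** There are $a$ arms, with means $0,\varepsilon',\dots,(a-1)\varepsilon'$.
2. **Ramp.** There are $X$ blocks of $b$ arms each, and these arms form the set $H$. The arms of block $x\in\{0,\dots,X-1\}$ have base mean
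$$
v_x=a\varepsilon'+\lfloor x/C\rfloor(\varepsilon-\gamma)+2\gamma\,(x\bmod C).
$$
3. **Upper stairs.** There are $a$ arms, with means $v_{X-1}+\Delta+i\varepsilon'$ for $i=1,\dots,a$.

*Padding* arms of mean $0$ may be inserted anywhere after the lower stairs. The stairs keep the ramp away from $0$ and $1$, where Bernoulli means are easier to estimate.

We check that this is a $\Delta$-family. Since $R-1<r$ and $h-2C\ge k/4$, the largest mean is
$$
(k+R-1)\varepsilon+\frac{2ar\varepsilon}k-(h+R-1-2C)\gamma\;\le\;(1+2r\varepsilon)+r\varepsilon-3r\varepsilon=1 .
$$
Since $a\varepsilon'\ge\frac14$, all ramp means lie in $[\frac14,\frac34]$, whether raised or not. Moreover $(2C+1)\gamma\le3C\gamma\le\varepsilon$, so whenever the indices are in range,
$$
v_{x+1}-v_x\ge2\gamma\qquad\text{and}\qquad v_{x+C}-v_x=\varepsilon-\gamma. \tag{2}
$$

Thus one arm can safely serve $C$ consecutive blocks, but it takes a risk by serving more. The ramp has $RC$ blocks too many to be covered safely.

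**Lemma 15.** A plausible output contains the first ramp arm and at most $h$ ramp arms in all. Each of them serves the last arms of at most $C+2$ blocks. The family is $(\lceil RC/2\rceil,b)$-risky.

*Proof.* Let $S$ be plausible. It contains arm $1$ and every arm that beats all earlier arms by more than $\varepsilon$. So it contains the $2a$ stair arms and the first ramp arm, and it has at most $h$ ramp arms. It contains no padding arm, because $(a-1)\varepsilon'>\varepsilon$. Hence every ramp arm is served by a ramp arm.

Say that $s\in S$ *owns* a block if it serves the last arm of that block. If $s$ lies in block $x$, it owns a run of blocks $x,x+1,\dots$, possibly empty. It cannot own block $x+C+2$, because (2) gives
$$
v_{x+C+2}-(v_x+\Delta)\ge\varepsilon+\gamma .
$$
So $s$ owns at most $C+2$ blocks. Call $s$ *long* if it owns more than $C$. Every block has an owner, so
$$
(h+R)C\le hC+2\cdot\#\{\text{long arms}\}.
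$$
There are therefore at least $RC/2$ long arms.

A long arm $s$ in block $x$ serves all of block $x+C$. If $s$ is not raised and an arm of that block is raised, their means differ by $\varepsilon+\gamma$. So $s$ and block $x+C$ form a risk. These risks are disjoint, since each consists of arms served by its own leader. ∎

*Proof of Theorem 3.* If $R>k/36$, then $r=\Theta(1/\varepsilon)$, and Proposition 14 gives the result. Otherwise use the ramp with
$$
C=\Big\lfloor\min\Big\{\frac k{36R},\frac nk\Big\}\Big\rfloor,\qquad b=\Big\lfloor\frac n{kC}\Big\rfloor .
$$
It has $2a+(h+R)Cb$ arms before padding. If $n<2k$, then $C=b=1$ and this number is $k+R\le n$. If $n\ge2k$, it is at most $k+n/2\le n$. Pad to exactly $n$ arms.

With $g=\lceil RC/2\rceil$ we have $gb\ge N/4$ and $g\ge D/144$. The latter gives $\ln\frac g\delta\ge\frac12\ln\frac D\delta$. By Lemmas 13 and 15, the expected number of samples on some instance is
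$$
\Omega\Big(\frac N{\gamma^2}\log\frac D\delta\Big)=\Omega\Big(\frac{nRk}{r^2\varepsilon^2}\log\frac D\delta\Big).
$$
The theorem follows because $k>1/\varepsilon$ and $R\ge(r+1)/2$. ∎

### 3.4 Non-Adaptive Algorithms

An adaptive algorithm can concentrate its samples on the risks it intends to take. We now hide the ramp at random positions, so that a non-adaptive algorithm cannot. There are only $2^{O(k)}$ ways to climb the ramp, and we show that none of them is likely to be well sampled.

*Proof of Theorem 4.* If $R>k/36$, Proposition 14 again suffices. Otherwise use the ramp with $b=1$ and $C=\lfloor k/(36R)\rfloor$, so that $RC/2\ge k/144$. Identify the ramp arms with $0,\dots,X-1$, and divide them into $h+R$ *flights* of $C$ consecutive arms.

**The distribution.** Let $z=\lfloor n/(2k)\rfloor$. Since $n\ge1/\varepsilon^2\ge k^2/4$, we have $z\ge C$, $z\ge n/(4k)$, and $2a+2z(h+R)\le n$. Put the stairs at the two ends, and reserve $h+R$ consecutive segments of $2z$ positions between them. Flight $j$ occupies $C$ consecutive positions of segment $j$. It starts at one of the first $z$ positions, chosen uniformly and independently. All unused positions hold padding. Raise each ramp arm independently with probability $q=\frac12$.

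Suppose the budget is $T\le cn/\Delta^2$, for a small absolute constant $c$. Fix the algorithm's random bits, and let $W_j$ be the number of samples it assigns to segment $j$. For the analysis, add the positions of the flights to the view.

**Few arms are resolved.** Call a ramp arm $i$ *resolved* if $\Lambda_i\notin[\frac12,2]$. Here $\Phi_i=(\Lambda_i-1-\ln\Lambda_i)/(1+\Lambda_i)$. This function of $\Lambda_i$ decreases on $(0,1]$, increases on $[1,\infty)$, and exceeds $\frac1{10}$ at both $\frac12$ and $2$. The position of an arm $i$ of flight $j$ is uniform over $z$ positions of segment $j$. Applying Lemma 11 for fixed positions and then averaging gives
$$
\Pr[i\text{ is resolved}]\le60\Delta^2\,\mathbb E[T_i]\le60\Delta^2W_j/z. \tag{3}
$$
Because the allocation is fixed, the sets of resolved arms in different flights are independent.

**There are few routes.** A *route* is a subset of $\{0,\dots,X-1\}$ that is the ramp part of a plausible output. By Lemma 15 it has the form $0=x_1<\dots<x_{h'}$ with $h'\le h$. Setting $x_{h'+1}=X$, all gaps $x_{i+1}-x_i$ are at most $C+2$. The nonnegative integers $C+2-(x_{i+1}-x_i)$ determine the route, and they sum to $h'(C+2)-X\le2h$. Written in unary with separators, they form a binary string of length at most $3h$. So there are at most $2^{3h+1}\le4^k$ routes.

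**No route is safe.** Fix a route. The proof of Lemma 15 gives it a risk $(x_i,x_i+C)$ for each gap exceeding $C$, and there are at least $k/144$ of these. Their leaders are more than $C$ apart, so each flight contains at most one leader and at most one follower. Call the route *safe* if each of these risks has a resolved member.

For a safe route, at least $f=\lceil k/288\rceil$ flights contain a resolved leader or follower. By (3), flight $j$ does so with probability at most $p_j=120\Delta^2W_j/z$, independently of the others. Also $\sum_jp_j\le480ck$. Hence, for small enough $c$,
$$
\Pr[\text{the route is safe}]\le\frac{(\sum_jp_j)^f}{f!}\le\Big(\frac{480\,e\,c\,k}{f}\Big)^{f}\le8^{-k}.
$$
By a union bound, with probability at least $\frac12$ no route is safe.

Fix a view in which no route is safe. If the output is not plausible, it is incorrect. Otherwise it has a risk with both members unresolved. Given the view, these two arms are raised independently, with probabilities in $[\frac13,\frac23]$, so the output is incorrect with probability at least $\frac19$.

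The error probability is thus at least $\frac1{18}>\delta$ for every choice of the random bits, a contradiction. Therefore $T>cn/\Delta^2$, and $\Delta\le24r\varepsilon^2$ completes the proof. ∎

## References

[ACOD16] P. Auer, C.-K. Chiang, R. Ortner, and M. Drugan. Pareto front identification from stochastic bandit feedback. *AISTATS*, 2016.

[BKR21] S. Barman, R. Krishnamurthy, and S. Rahul. Optimal algorithms for range searching over multi-armed bandits. arXiv:2105.01390, 2021.

[CK14] K. Chandrasekaran and R. Karp. Finding a most biased coin with fewest flips. *COLT*, 2014. arXiv:1202.3639.

[CSU17] A. Cheu, R. Sundaram, and J. Ullman. Skyline identification in multi-armed bandits. arXiv:1711.04213, 2017.

[DY09] I. Diakonikolas and M. Yannakakis. Small approximate Pareto sets for bi-objective shortest paths and other problems. *SIAM Journal on Computing*, 2009. arXiv:0805.2646.

[EMM06] E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 2006.

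[FRPU94] U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 1994.

[GLX25] Y. Gu, X. Li, and Y. Xu. Tight bounds for noisy computation of high-influence functions, connectivity, and threshold. arXiv:2502.04632, 2025.

[HM85] D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 1985.

[ILPS22] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. *STOC*, 2022.

[KCG16] E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 2016.

[KKR23] C. Kone, E. Kaufmann, and L. Richert. Adaptive algorithms for relaxed Pareto set identification. arXiv:2307.00424, 2023.

[MT04] S. Mannor and J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *Journal of Machine Learning Research*, 2004.

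[PY00] C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. *FOCS*, 2000.

[VY05] S. Vassilvitskii and M. Yannakakis. Efficiently computing succinct trade-off curves. *Theoretical Computer Science*, 2005.

[XLJ+26] B. Xue, Y. Liu, H. Jing, H. Li, X. Lin, and S. Qiu. Few-for-many best-arm identification in multi-objective bandits. arXiv:2610.16840, 2026.
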